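\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Reverse Markov Learning Without Lipschitz Generators:\\ Near-Optimal Error Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse Markov learning (RML) generates data by composing learned conditional generators. \citet{smz} bounded the Kullback--Leibler (KL) error of their alternating sampler by a sum of terms of order $L^2\delta^2$, where $\delta$ is the Wasserstein error of a generator and $L$ is its Lipschitz constant. For forward steps that apply a Lipschitz map and add Gaussian noise, we replace $L^2$ by $\min\{L,\sqrt d\}$, up to logarithmic factors, where $d$ is the dimension. The generators are trained as before, and only the sampler changes. A partial refresh of the noise reduces $L^2$ to $L$ at no extra cost. A small perturbation followed by a rejection step removes the Lipschitz assumption, using fewer than four generator calls per step on average. We also prove a matching lower bound. For every fixed variance-preserving diffusion schedule with at least three steps, any sampler that makes polynomially many calls to arbitrary $\delta$-accurate generators has worst-case KL error at least of order $\min\{1,\sqrt d\,\delta^2\}$, up to logarithmic factors. Thus $d^{-1/4}$ is the accuracy that RML requires in the absence of smoothness.
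\end{abstract}

\section{Introduction}

A multi-step generative model replaces one hard learning problem by several easier ones. Each component is trained on inputs derived from the data, but during generation it receives the output of another component. Small errors can therefore lead a component to inputs on which its training says little. The main theoretical question about such a model is how much this effect costs.

\citet{smz} introduced \emph{reverse Markov learning} (RML), a general model of this kind. A forward process $X_0,\dots,X_T$ leads from the data to a known distribution. For each $t$, a generator $\hat g_t$ for $X_{t-1}$ given $X_t$ is fitted by engression \citep{sm}. Suppose that $\hat g_t$ has root mean square Wasserstein error $\delta_t$ and is $L_t$-Lipschitz in its input. Their Theorem~5 bounds the error of the plain composition in terms of the products $L_1\cdots L_t$. Their Theorem~6 avoids these products by alternating reverse and forward steps. If forward step $t$ applies an $\alpha_t$-Lipschitz map and adds Gaussian noise of variance $\beta_t^2$, it gives
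\begin{equation}\label{eq:old}
\E\,\KL(p_1^*\,\|\,\hat p_1)\le\sum_{t=1}^{T-1}\frac{(\alpha_tL_t\delta_{t+1}+\alpha_t\delta_t)^2}{2\beta_t^2},
\end{equation}
where $p_1^*$ and $\hat p_1$ are the true and generated laws of $X_1$.

The constant $L_t$ is a supremum over all inputs and all values of the generator noise, and the training loss does not control it. It can be especially large for multimodal targets, which are a principal motivation for RML. A generator that chooses between separated modes with input-dependent probabilities has to move quickly from one mode to the other.

Later analyses rely on other forms of stability. \citet{hxz} obtain finite-sample rates for RML in energy distance. They assume that the exact reverse transitions act boundedly on a reproducing kernel Hilbert space, and the cumulative stability constants enter their bound. For related multi-step samplers, the propagation bounds of \citet[Lemma~3]{wainwright} and \citet[Proposition~3.1]{spagnoletti} assume that each learned step is uniformly accurate. To our knowledge, \eqref{eq:old} has remained the best guarantee for RML under average Wasserstein accuracy.

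This paper improves \eqref{eq:old} and determines the cost of dropping the Lipschitz assumption.
\begin{itemize}
\item \emph{Lipschitz generators.} With the same two generator calls per step, the squared coefficient $(\alpha_tL_t)^2$ of $\delta_{t+1}$ can be replaced by $2\alpha_tL_t-1$ whenever $\alpha_tL_t\ge1$. This requires a new sampler: the quadratic dependence is attained, up to a logarithm, by the original one.
\item \emph{Arbitrary generators.} For generators that are only measurable, the same coefficient can be replaced by $\sqrt d$, up to logarithmic factors. The errors still add over the steps, and the bound is still quadratic in $\delta_t$. No regularity of the data distribution is needed.
\item \emph{Optimality.} For arbitrary generators, no sampler with polynomially many calls can improve the factor $\sqrt d$ by more than a power of $\log d$.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and explains why the alternating sampler is sensitive to $L_t$. Section~\ref{sec:method} describes the new sampler, and Section~\ref{sec:upper} gives its error bound. Section~\ref{sec:lower} contains the lower bound and a consequence for the choice of forward process. Section~\ref{sec:conclusion} lists open questions. The proofs are in the Appendix.

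\section{Preliminaries and Motivations}\label{sec:prelim}

\subsection{Forward Process and Learned Generators}

Let $Y$ be a covariate, possibly empty, and let $X_t\in\R^{d_t}$ for $t=0,\dots,T$. We write $p_t^*(\cdot|y)$ for the law of $X_t$ given $Y=y$. The target is $p_0^*$, and $p_T^*$ is known. The law of $X_{t-1}$ given $(X_t,Y)=(x,y)$ is $P_t^*(\cdot|x,y)$. A generator is a measurable map $\hat g_t(x,y,\varepsilon)$, and $\hat P_t(\cdot|x,y)$ is its law when $\varepsilon$ is standard Gaussian. The letters $\varepsilon$ and $\xi$, with or without primes, denote fresh standard Gaussian vectors. The norm $\|\cdot\|$ is Euclidean, and $W_k$ is the Wasserstein distance of order $k$. For $A\subset\R^d$ we write $\mathrm{dist}_\infty(x,A)$ for the distance in the maximum norm.

\begin{assumption}[Gaussian forward steps]\label{as:forward}
For $t=1,\dots,T-1$,
\[
X_t=f_t(X_{t-1})+\beta_t\xi_t,
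\]
where $f_t$ is a known $\alpha_t$-Lipschitz map, $\beta_t>0$ is known, and $\xi_t\sim\cN(0,I)$ is independent of $(X_{t-1},Y)$.
\end{assumption}

The maps $f_t$ may be nonlinear and may reduce the dimension, so diffusion and noisy spatial pooling are both included. Theorem~6 of \citet{smz} also allows $f_t$ to use auxiliary randomness, and allows the re-noising mechanism to differ from the process used in training. Proposition~\ref{prop:general} below removes the Lipschitz assumption in that generality, at a slower rate.

\begin{assumption}[Average accuracy]\label{as:accuracy}
For $t=1,\dots,T$,
\[
\E\,W_2\big(\hat P_t(\cdot|X_t,Y),P_t^*(\cdot|X_t,Y)\big)^2\le\delta_t^2 .
\]
\end{assumption}

This is Assumption~2 of \citet{smz}. We let $L_t\in[0,\infty]$ be an upper bound on the Lipschitz constant of $x\mapsto\hat g_t(x,y,\varepsilon)$, uniformly in $(y,\varepsilon)$. Their Assumption~3 is that $L_t<\infty$. We do not impose it.

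\subsection{Why Alternation Alone Is Not Enough}

Given the state at time $t+1$, the alternating sampler behind \eqref{eq:old} applies $\hat g_{t+1}$, then $\hat g_t$, and then forward step $t$. No noise is added between the two generators. The first may therefore place all of its outputs in a set of small probability on which the second is inaccurate.

\begin{proposition}\label{prop:old}
Let $\Lambda\ge3$, $k=\lceil6\log\Lambda\rceil$, $d>k$ and $0<\delta\le1$. There is an instance in $\R^d$ with $T=2$, standard Gaussian data, $\alpha_1=\beta_1=2^{-1/2}$, $\delta_1,\delta_2\le\delta$ and $L_1,L_2\le\Lambda+1$, on which the alternating sampler satisfies
\[
\KL(p_1^*\,\|\,\hat p_1)\ge\frac{\Lambda^2\delta^2}{16k}.
\]
\end{proposition}

A sharper analysis of that sampler can thus gain at most a logarithm in its dependence on $L_t$.

\section{Refreshed Reverse Markov Generation}\label{sec:method}

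Algorithm~\ref{alg:main} follows each reverse step by a \emph{refresh}. The refresh uses the next generator to replace some of the Gaussian noise in the current state by new noise. We give two versions, and either may be used at each time.

\medskip
\begin{algorithm}[H]
\caption{Refreshed Reverse Markov Generation}\label{alg:main}
\KwIn{Condition $y$, generators $\hat g_1,\dots,\hat g_T$, forward steps $(f_t,\beta_t)$}
Draw $\tilde X_T\sim p_T^*(\cdot|y)$\;
\For{$t=T-1,\dots,1$}{
$X'=\hat g_{t+1}(\tilde X_{t+1},y,\varepsilon)$\;
Compute $\tilde X_t$ from $X'$ by \eqref{eq:partial} or by Algorithm~\ref{alg:corrected}\;
}
\Return{$\tilde X_0=\hat g_1(\tilde X_1,y,\varepsilon)$}
\end{algorithm}

\subsection{Partial Refresh}

For $\gamma\in(0,1]$, set
\begin{equation}\label{eq:partial}
\tilde X_t=(1-\gamma)X'+\gamma f_t\big(\hat g_t(X',y,\varepsilon')\big)+\beta_t\sqrt{\gamma(2-\gamma)}\,\xi .
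\end{equation}
The choice $\gamma=1$ is the alternating sampler. With exact generators, every $\gamma$ preserves $p_t^*$, because $(1-\gamma)^2+\gamma(2-\gamma)=1$. Updates of this form are familiar from the Crank--Nicolson proposal \citep{cotter} and from denoising diffusion implicit models \citep{ddim}. They help here because the amplified error has weight $\gamma$, whereas the new noise has scale $\sqrt\gamma$.

\subsection{Corrected Refresh}

If $\hat g_t$ is arbitrary, its value at $X'$ cannot be trusted, so we evaluate it at $Z=X'+\beta_t\sqrt h\,\xi$ instead. Perturbing an input is the basis of randomized smoothing \citep{dbw}. It is also used in cascaded diffusion models \citep{cascade}, where the networks are trained on the perturbed inputs. Our generators were not trained in this way, so the perturbation introduces a bias. We remove the bias by reweighting the outputs of $\hat g_t$.

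Fix $\ell\ge1$, write $d=d_t$, and define
\begin{equation}\label{eq:weight}
h=\frac1{5(\sqrt{d\ell}+\ell)},\qquad
\omega(r)=(1+h)^{-d/2}\exp\left(\frac{h\|r\|^2}{2(1+h)}\right).
\end{equation}
Thus $\omega$ is the density of $\cN(0,(1+h)I)$ with respect to $\cN(0,I)$. Let $\bar\omega$ be $\omega$ clipped to $[e^{-1/4},e^{1/4}]$, and let $\Pi$ be the Euclidean projection onto the ball $\{\omega\le e^{1/4}\}$.

\medskip
\begin{algorithm}[H]
\caption{Corrected Refresh}\label{alg:corrected}
\KwIn{State $X'$, condition $y$, generator $\hat g_t$, parameter $\ell$}
$Z=X'+\beta_t\sqrt h\,\xi$\;
\Repeat{$r$ is accepted}{
$r=\big(Z-f_t(\hat g_t(Z,y,\varepsilon))\big)/\beta_t$, with a new $\varepsilon$\;
Accept $r$ with probability $\kappa(r)=e^{-1/2}\bar\omega(r)$\;
}
\Return{$\tilde X_t=Z-\beta_t\Pi r+\beta_t\xi'$}
\end{algorithm}
\medskip

Since $\kappa\ge e^{-3/4}$, one pass through the loop of Algorithm~\ref{alg:main} makes at most $1+e^{3/4}<3.2$ generator calls in expectation, whatever the generators are. Rejection steps have also been used to remove the discretization bias of score-based samplers \citep{ccdr}. Here the acceptance probability is an explicit function of one generator output.

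\section{Statistical Error Analysis}\label{sec:upper}

We first record why the reweighting works. Fix $t$ and condition on $Y=y$. Let $Z^*=X_t+\beta_t\sqrt h\,\xi$, and let $p$ and $p'$ be the densities of $X_t$ and $Z^*$. Let $\pi_z$ and $\pi'_z$ be the laws of $(z-f_t(X_{t-1}))/\beta_t$ given $X_t=z$ and given $Z^*=z$, respectively.

\begin{lemma}\label{lem:weight}
Under Assumption~\ref{as:forward},
\[
p'(z)\,\pi'_z(dr)=\omega(r)\,p(z)\,\pi_z(dr).
\]
Moreover,
\[
\PP_{r\sim\cN(0,I)}\big(\omega(r)<e^{-1/4}\big)\le e^{-\ell},\qquad
\PP_{r\sim\cN(0,(1+h)I)}\big(\omega(r)>e^{1/4}\big)\le e^{-\ell}.
\]
\end{lemma}

A generator trained at noise variance $\beta_t^2$ can therefore serve at variance $(1+h)\beta_t^2$, with $h$ of order $(d\ell)^{-1/2}$ when $\ell\le d$. This leads to our main result. We write $\hat p_t(\cdot|y)$ for the law of $\tilde X_t$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:forward} and~\ref{as:accuracy}, Algorithm~\ref{alg:main} satisfies
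\[
\E\,\KL\big(p_1^*(\cdot|Y)\,\|\,\hat p_1(\cdot|Y)\big)\le\sum_{t=1}^{T-1}B_t,
\]
where $B_t$ depends on the refresh used at time $t$.
\begin{enumerate}
\item[(a)] For the partial refresh, if $L_t<\infty$,
\[
B_t=\frac{\big((1-\gamma+\gamma\alpha_tL_t)\delta_{t+1}+\gamma\alpha_t\delta_t\big)^2}{2\gamma(2-\gamma)\beta_t^2}.
\]
\item[(b)] For the corrected refresh, with arbitrary measurable generators,
\[
B_t=\frac{\frac52(\sqrt{d_t\ell}+\ell)\,\delta_{t+1}^2+4\alpha_t^2\delta_t^2}{\beta_t^2}+150(d_t+\ell)e^{-\ell}.
\]
\end{enumerate}
\end{theorem}

With $\gamma=1$, part (a) is \eqref{eq:old}. Put $K_t=\max\{1,\alpha_tL_t\}$, with $K_t=\infty$ if $L_t=\infty$. For finite $K_t$, the choice $\gamma=1/K_t$ gives
\[
B_t\le\frac1{2\beta_t^2}\left(\sqrt{2K_t-1}\;\delta_{t+1}+\frac{\alpha_t\delta_t}{\sqrt{2K_t-1}}\right)^2 .
\]
Both coefficients are strictly smaller than in \eqref{eq:old} when $\alpha_tL_t>1$. If we use this refresh when $K_t\le\sqrt{d_t\ell}+\ell$ and the corrected refresh otherwise, we obtain
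\begin{equation}\label{eq:headline}
\E\,\KL(p_1^*\,\|\,\hat p_1)\le\sum_{t=1}^{T-1}\left[\frac{3\min\{K_t,\sqrt{d_t\ell}+\ell\}\,\delta_{t+1}^2+4\alpha_t^2\delta_t^2}{\beta_t^2}+150(d_t+\ell)e^{-\ell}\right].
\end{equation}
The remainder can be made smaller than any $\tau\in(0,1/2)$ by taking $\ell$ of order $\log(\sum_td_t/\tau)$. The bound on the number of calls does not depend on $\ell$.

As in \eqref{eq:old}, the KL guarantee concerns time $1$, since the data need not have a density. The last step does not require a Lipschitz constant either.

\begin{corollary}\label{cor:data}
In Theorem~\ref{thm:main}, let $B=\sum_tB_t$ and suppose that $\hat g_1$ takes values in a set of diameter $D$. Then, for $k\in\{1,2\}$,
\[
\Big(\E\,W_k\big(p_0^*(\cdot|Y),\hat p_0(\cdot|Y)\big)^k\Big)^{1/k}\le\delta_1+D\,(B/2)^{1/(2k)}.
\]
\end{corollary}

The reweighting uses the joint law of $(X_{t-1},X_t)$. When only the marginals are known to contain Gaussian noise, one can perturb without correcting.

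\begin{proposition}\label{prop:general}
Let Assumption~\ref{as:accuracy} hold for an arbitrary forward process. Suppose that, for $1\le t<T$, each $p_t^*(\cdot|y)$ is the convolution of some law with $\cN(0,\sigma_t^2I)$, where $\sigma_t>0$. Starting from $p_T^*$, set
\[
\tilde X_t=\hat g_{t+1}(\tilde X_{t+1},y,\varepsilon)+\sigma_t\sqrt{h_t}\,\xi,\qquad h_t=\big(\delta_{t+1}^2/(d_t\sigma_t^2)\big)^{1/3}.
\]
Then, for arbitrary measurable generators,
\[
\E\,\TV\big(p_1^*(\cdot|Y),\hat p_1(\cdot|Y)\big)\le\sum_{t=1}^{T-1}\left(\frac{\sqrt{d_t}\,\delta_{t+1}^2}{\sigma_t^2}\right)^{1/3}.
\]
\end{proposition}

This applies to every forward process allowed in Theorem~6 of \citet{smz}. Its total variation rate is $\delta^{2/3}$. By Pinsker's inequality, Theorem~\ref{thm:main}(b) improves the rate to $\delta$, up to logarithmic factors.

\section{Optimality for the Diffusion Process}\label{sec:lower}

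\subsection{A Lower Bound for All Samplers}

We now show that the factor $\sqrt d$ cannot be avoided. There are no covariates in this section. Fix $T\ge3$ and a schedule $1=a_0>a_1>\dots>a_T=0$, and consider the diffusion in $\R^d$ given by
\begin{equation}\label{eq:diffusion}
X_t=\alpha_tX_{t-1}+\beta_t\xi_t,\qquad \alpha_t=a_t/a_{t-1},\qquad\beta_t^2=1-\alpha_t^2,
\end{equation}
with independent noises. Then $X_t|X_0\sim\cN(a_tX_0,\sigma_t^2I)$, where $\sigma_t^2=1-a_t^2$.

\begin{definition}
A $Q$-call sampler is a randomized algorithm that knows the forward process, evaluates the generators $\hat g_t(x,\varepsilon)$ at adaptively chosen triples $(t,x,\varepsilon)$, and returns a point of $\R^d$. It has no other access to the data distribution. For every collection of generators, its expected number of evaluations is at most $Q$. We denote the law of its output by $\hat p_1$.
\end{definition}

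Such a sampler may call the generators in any order, and it may choose or reuse their noise.

\begin{theorem}\label{thm:lower}
There are constants $C$ and $d_*$, depending only on $T$ and the schedule, with the following property. Let $d\ge d_*$, $Q\ge1$ and $\rho\in(0,1]$. Put $n=\lceil Qd^2/\rho\rceil$ and $m=\lceil12\log n\rceil$, and suppose that $m\le d^{1/6}$. For every $Q$-call sampler there are a data distribution and generators satisfying Assumption~\ref{as:accuracy} with
\[
\sum_{t=1}^T\delta_t^2\le\frac{C\rho\,m^{5/2}}{\sqrt d},
\]
for which
\[
\KL(p_1^*\,\|\,\hat p_1)\ge\rho\qquad\text{and}\qquad\TV(p_1^*,\hat p_1)\ge\rho\,(1-1/d).
\]
\end{theorem}

In the construction, the first generator rounds its output in a few hidden directions. The next generator gives an uninformative answer whenever it detects this rounding. To erase the rounding, the sampler has to move the point so far that it is no longer typical of the forward process, and the generator may be uninformative there too. The rounding is the dithered quantization used in digital watermarking \citep{cw}. Hiding a random support behind oracles that are informative only on typical inputs is an idea from query lower bounds for score-based sampling \citep{xp}. Those bounds concern the number of score evaluations. Theorem~\ref{thm:lower} concerns an accuracy requirement that no polynomial number of calls can relax.

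\begin{corollary}\label{cor:minimax}
Fix $T\ge3$, the schedule and $b\ge1$. Let $d$ be sufficiently large, $4T\le Q\le d^b$ and $d^{-b}\le\delta\le d^{-1/4}$. Then
\[
\frac{c\sqrt d\,\delta^2}{(\log d)^{5/2}}\le\inf\,\sup\,\KL(p_1^*\,\|\,\hat p_1)\le C\sqrt{d\log d}\;\delta^2 .
\]
The infimum is over $Q$-call samplers. The supremum is over all data distributions and generators with $\max_t\delta_t\le\delta$. The constants $c,C>0$ depend only on $T$, the schedule and $b$.
\end{corollary}

The failure at accuracy $d^{-1/4}$ times a power of $\log d$ is also visible in the samples. For $\rho=1$, the proof shows that a sampler aiming at $X_0$ can be made to return, with probability at least $1-1/d$, a point farther than $\sigma_1\sqrt d$ from the support of the data.

\subsection{Comparing Forward Schemes}

Consider the interpolation $X_t=a_tX_0+\sigma_tG$, with a single standard Gaussian vector $G$ for all $t$. It has the same marginals as \eqref{eq:diffusion}, but two consecutive states determine the data:
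\[
X_0=\frac{\sigma_{t+1}X_t-\sigma_tX_{t+1}}{a_t\sigma_{t+1}-a_{t+1}\sigma_t}.
\]
Substituting the output of $\hat g_{t+1}$ for $X_t$ gives an estimate $\hat X_0$, and one can set $\tilde X_t=a_t\hat X_0+\sigma_t\xi$. This sampler is not new. It is the one-shot variant mentioned by \citet{smz}, and it is close to the sampler of \citet{ddm}. Inequalities \eqref{eq:smooth} and \eqref{eq:chain} in the Appendix give at once
\[
\KL(p_1^*\,\|\,\hat p_1)\le\sum_{t=1}^{T-1}\frac{a_t^2\sigma_{t+1}^2\,\delta_{t+1}^2}{2\sigma_t^2(a_t\sigma_{t+1}-a_{t+1}\sigma_t)^2},
\]
which does not depend on $d$. Together with Corollary~\ref{cor:minimax}, this shows that two forward processes with identical marginals can differ in their optimal error by a factor $\sqrt d$, up to logarithms, at the same generator accuracy. The comparison concerns error propagation only. It does not say which reverse conditionals are easier to learn.

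\section{Conclusion and Outlook}\label{sec:conclusion}

Average Wasserstein accuracy of the generators is enough for RML with Gaussian forward steps. A change of sampler replaces the squared Lipschitz constant in the KL bound by the smaller of that constant and $\sqrt d$, up to logarithmic factors. For arbitrary generators and a fixed diffusion schedule, the resulting bound is optimal up to logarithms among all samplers with polynomially many calls.

Three questions remain open. First, our lower bound uses discontinuous generators, so it does not determine the best dependence on a moderate Lipschitz constant. Second, it treats a fixed number of steps, and a smaller factor may be possible when $T$ grows with $d$. Third, we have kept the Wasserstein hypothesis of \citet{smz}. As \citet{hxz} point out, a small energy loss does not give a comparably small Wasserstein error. It would be useful to analyze the corrected refresh directly under their excess-risk bounds.

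\newpage
\appendix
\section{Proofs}

We use three standard facts. First, for any laws $\mu,\nu$ and $s>0$,
\begin{equation}\label{eq:smooth}
\KL\big(\mu*\cN(0,s^2I)\,\|\,\nu*\cN(0,s^2I)\big)\le\frac{W_2(\mu,\nu)^2}{2s^2}.
\end{equation}
This follows by applying the joint convexity of KL to a coupling; see, for example, \citet{pw}.

Second, suppose that Markov kernels $M_t$ carry $p_{t+1}^*$ to $p_t^*$, that kernels $\hat M_t$ carry $\hat p_{t+1}$ to $\hat p_t$, and that $\hat p_T=p_T^*$. Data processing and the chain rule give
\begin{equation}\label{eq:chain}
\KL(p_1^*\,\|\,\hat p_1)\le\sum_{t=1}^{T-1}\E_{x\sim p_{t+1}^*}\KL\big(M_t(\cdot|x)\,\|\,\hat M_t(\cdot|x)\big).
\end{equation}
These two facts also underlie the proof of \eqref{eq:old} by \citet{smz}.

Third, by \citet[Lemma~1]{lm}, for every $x>0$,
\begin{equation}\label{eq:chi}
\PP\big(\chi_d^2\ge d+2\sqrt{dx}+2x\big)\le e^{-x},\qquad\PP\big(\chi_d^2\le d-2\sqrt{dx}\big)\le e^{-x}.
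\end{equation}
All constructions are conditional on $Y$. We omit $Y$ from the notation and average over it when applying Assumption~\ref{as:accuracy}.

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Let $X_0\sim\cN(0,I)$ and $X_1=(X_0+\xi_1)/\sqrt2$, and let $X_2$ be an independent standard Gaussian vector. Put $s=2\delta/\sqrt k\le1$. Let $\hat g_2(x,\varepsilon)$ be $\varepsilon$ with its first $k$ coordinates rounded to $s\mathbb Z$. This generator ignores $x$, and its error is at most $s\sqrt k/2=\delta$. With $e_{k+1}$ the $(k+1)$st basis vector, set
\[
\hat g_1(x,\varepsilon)=\frac{x+\varepsilon}{\sqrt2}+\Lambda\Big(\frac s4-\mathrm{dist}_\infty(x_{1:k},s\mathbb Z^k)\Big)_+e_{k+1}.
\]
The first term is an exact generator, and $\hat g_1$ is $(\Lambda+1)$-Lipschitz in $x$.

The standard normal density $\phi$ is unimodal, so $\sum_{j\in\mathbb Z}\phi(u+js)\le1/s+\phi(0)$ for every $u$. Each coordinate of $X_1$ therefore lies within $s/4$ of $s\mathbb Z$ with probability at most $1/2+s\phi(0)/2\le0.7$. Hence the error of $\hat g_1$ is at most $(\Lambda s/4)\,0.7^{k/2}\le s/4\le\delta$.

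In the alternating sampler, the input of $\hat g_1$ that produces $\tilde X_1$ has its first $k$ coordinates in $s\mathbb Z$. Coordinate $k+1$ of $\tilde X_1$ thus has law $\cN(\Lambda s/(4\sqrt2),1)$. Data processing gives $\KL(p_1^*\|\hat p_1)\ge\Lambda^2s^2/64=\Lambda^2\delta^2/(16k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Given $f_t(X_{t-1})=u$, the ratio of the densities of $Z^*$ and $X_t$ at $z$ is $\omega((z-u)/\beta_t)$. Bayes' rule gives the identity.

Put $\theta=h/(1+h)$. Both $h-\log(1+h)$ and $\log(1+h)-\theta$ lie in $[0,h^2/2]$, and $dh^2\le1/25$. If $\|r\|^2\ge d-2\sqrt{d\ell}$, then
\[
\log\omega(r)=\frac\theta2(\|r\|^2-d)-\frac d2\big(\log(1+h)-\theta\big)\ge-h\sqrt{d\ell}-\frac{dh^2}4>-\frac14 .
\]
If $\|r\|^2\le(1+h)(d+2\sqrt{d\ell}+2\ell)$, then
\begin{equation}\label{eq:inside}
\log\omega(r)\le h(\sqrt{d\ell}+\ell)+\frac{dh^2}4<\frac14 .
\end{equation}
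Both tail bounds now follow from \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$ and write $f,\alpha,\beta,d$ for $f_t,\alpha_t,\beta_t,d_t$. Let $\hat M_t$ be the kernel from $\tilde X_{t+1}$ to $\tilde X_t$. By \eqref{eq:chain}, it suffices to construct a kernel $M_t$ that carries $p_{t+1}^*$ to $p_t^*$ and whose average KL divergence from $\hat M_t$ is at most $B_t$.

\medskip
\noindent\textbf{Part (a).} Given $x$, the kernel $M_t$ draws $U\sim P_{t+1}^*(\cdot|x)$ and $V\sim P_t^*(\cdot|U)$, and returns
\[
(1-\gamma)U+\gamma f(V)+\beta\sqrt{\gamma(2-\gamma)}\,\xi .
\]
If $x\sim p_{t+1}^*$, then $(V,U)$ has the law of $(X_{t-1},X_t)$. Thus $U=f(V)+\beta\xi_0$, with $\xi_0$ standard Gaussian and independent of $V$. The output equals $f(V)+\beta\big((1-\gamma)\xi_0+\sqrt{\gamma(2-\gamma)}\,\xi\big)$, which has law $p_t^*$.

Given $x$, couple $U$ optimally with $X'\sim\hat P_{t+1}(\cdot|x)$. Draw $\varepsilon'$ independently of $(x,U,X')$. Then draw $V$ given $(U,\varepsilon')$ so that, given $U$, the pair $(V,\hat g_t(U,\varepsilon'))$ is an optimal coupling of $P_t^*(\cdot|U)$ and $\hat P_t(\cdot|U)$. Before the final Gaussian noise is added, the outputs of $M_t$ and $\hat M_t$ differ by at most
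\[
(1-\gamma+\gamma\alpha L_t)\|U-X'\|+\gamma\alpha\|V-\hat g_t(U,\varepsilon')\|.
\]
For $x\sim p_{t+1}^*$, the two norms have root mean squares at most $\delta_{t+1}$ and $\delta_t$. Minkowski's inequality and \eqref{eq:smooth} prove part (a).

\medskip
\noindent\textbf{Part (b).} We use the notation of Lemma~\ref{lem:weight}. If $z\sim p$ and $r\sim\pi_z$, then $r\sim\cN(0,I)$. If $z\sim p'$ and $r\sim\pi'_z$, then $r\sim\cN(0,(1+h)I)$.

\smallskip
\noindent\emph{Step 1: the comparison kernel.} Let $S(\cdot|z)$ be the law of $z-\beta r^*+\beta\xi'$, where $r^*\sim\pi'_z$. Let $\hat S(\cdot|z)$ be the output law of Algorithm~\ref{alg:corrected} given $Z=z$. Given $x$, the kernel $M_t$ draws $U\sim P_{t+1}^*(\cdot|x)$, sets $z=U+\beta\sqrt h\,\xi$, and samples from $S(\cdot|z)$.

If $x\sim p_{t+1}^*$, then $z\sim p'$ and $z-\beta r^*$ has the law of $f(X_{t-1})$. The output therefore has law $p_t^*$. By the chain rule and \eqref{eq:smooth},
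\begin{equation}\label{eq:split}
\E_{x\sim p_{t+1}^*}\KL\big(M_t(\cdot|x)\,\|\,\hat M_t(\cdot|x)\big)\le\frac{\delta_{t+1}^2}{2h\beta^2}+\E_{z\sim p'}\KL\big(S(\cdot|z)\,\|\,\hat S(\cdot|z)\big).
\end{equation}

\smallskip
\noindent\emph{Step 2: the acceptance probability.} Let $R$ be the radius of $\{\omega\le e^{1/4}\}$ and let $\theta=h/(1+h)$. Then $\theta R^2=1/2+d\log(1+h)$. Since $h\le1/10$ and $dh^2\le1/25$,
\[
\theta^2R^2\le\frac h2+dh^2\le0.09,\qquad R^2\le(1+h)\Big(d+\frac1{2h}\Big)\le5(d+\ell).
\]
We have $\kappa(r)=\kappa(\Pi r)$, and $\|\nabla\omega\|\le e^{1/4}\theta R$ on the ball. Hence $\kappa$ is Lipschitz with constant $e^{-1/4}\theta R\le1/4$. Also $\kappa\in[e^{-3/4},e^{-1/4}]$, so $\kappa(1-\kappa)\ge1/6$. Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. Bounding it by the $\chi^2$ divergence gives
\begin{equation}\label{eq:coin}
\mathrm{kl}\big(\kappa(r)\,\|\,\kappa(\hat r)\big)\le\tfrac38\|r-\hat r\|^2\qquad\text{for all }r,\hat r.
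\end{equation}

\smallskip
\noindent\emph{Step 3: comparison at a fixed $z$.} Let $\hat\pi_z$ be the law of a candidate $r$ in Algorithm~\ref{alg:corrected}, and let $\bar\pi_z$ be the probability measure proportional to $\bar\omega\pi_z$. With $\Pi_\#$ denoting the image under $\Pi$, define
\[
u(z)=W_2(\Pi_\#\pi_z,\Pi_\#\hat\pi_z),\qquad v(z)=W_2(\Pi_\#\bar\pi_z,\pi'_z).
\]
We claim that
\begin{equation}\label{eq:fixed}
\KL\big(S(\cdot|z)\,\|\,\hat S(\cdot|z)\big)\le3u(z)^2+v(z)^2 .
\end{equation}

To see this, compare two experiments. Both begin with an i.i.d.\ sequence $(r_j,\hat r_j)_{j\ge1}$ drawn from an optimal coupling of $\Pi_\#\pi_z$ and $\Pi_\#\hat\pi_z$. Index $j$ is accepted with probability $\kappa(r_j)$ in the first experiment and $\kappa(\hat r_j)$ in the second. Let $J$ be the first accepted index. In the first experiment, $r_J\sim\Pi_\#\bar\pi_z$.

Next, both experiments draw $r^*$ given $r_J$ from the same kernel, obtained by disintegrating an optimal coupling of $\Pi_\#\bar\pi_z$ and $\pi'_z$. The first experiment returns $z-\beta r^*+\beta\xi'$, and the second returns $z-\beta\hat r_J+\beta\xi'$. These outputs have laws $S(\cdot|z)$ and $\hat S(\cdot|z)$.

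The experiments differ only in the acceptance decisions and the final Gaussian draw. With expectations taken in the first experiment, the chain rule gives
\[
\KL\big(S(\cdot|z)\,\|\,\hat S(\cdot|z)\big)\le\E\sum_{j\le J}\mathrm{kl}\big(\kappa(r_j)\,\|\,\kappa(\hat r_j)\big)+\frac12\E\|r^*-\hat r_J\|^2 .
\]
The event $\{J\ge j\}$ is independent of $(r_j,\hat r_j)$, and $\E J\le e^{3/4}$. By \eqref{eq:coin}, the first term is at most $\frac38e^{3/4}u(z)^2$. The second is at most
\[
\E\|r^*-r_J\|^2+\E\|r_J-\hat r_J\|^2=v(z)^2+\frac{\E[\kappa(r_1)\|r_1-\hat r_1\|^2]}{\E\kappa(r_1)}\le v(z)^2+e^{1/2}u(z)^2 .
\]
Since $\frac38e^{3/4}+e^{1/2}<3$, this proves \eqref{eq:fixed}.

\smallskip
\noindent\emph{Step 4: averaging $u^2$.} The projection $\Pi$ is $1$-Lipschitz, so
\[
u(z)\le\min\Big\{2R,\ \frac\alpha\beta W_2\big(P_t^*(\cdot|z),\hat P_t(\cdot|z)\big)\Big\}.
\]
By Lemma~\ref{lem:weight},
\[
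p'(z)=p(z)\int\omega\,d\pi_z\le e^{1/4}p(z)+p(z)\int\omega\,\mathbf 1\{\omega>e^{1/4}\}\,d\pi_z,
\]
and the last term has integral at most $e^{-\ell}$ in $z$. Therefore
\begin{equation}\label{eq:u}
\E_{z\sim p'}u(z)^2\le e^{1/4}\frac{\alpha^2\delta_t^2}{\beta^2}+20(d+\ell)e^{-\ell}.
\end{equation}

\smallskip
\noindent\emph{Step 5: averaging $v^2$.} The measures $\pi'_z$ and $\bar\pi_z$ are the normalizations of $\omega\pi_z$ and $\bar\omega\pi_z$. Hence $\TV(\pi'_z,\bar\pi_z)\le\int|\omega-\bar\omega|\,d\pi_z\big/\int\omega\,d\pi_z$. We also have
\[
|\omega-\bar\omega|\le\mathbf 1\{\omega<e^{-1/4}\}+\omega\mathbf 1\{\omega>e^{1/4}\},
\]
so Lemma~\ref{lem:weight} gives
\[
\E_{z\sim p'}\TV(\pi'_z,\bar\pi_z)\le\E_{r\sim\cN(0,I)}|\omega(r)-\bar\omega(r)|\le2e^{-\ell}.
\]
Draw $z\sim p'$, and couple $r^*\sim\pi'_z$ and $\bar r\sim\bar\pi_z$ maximally. Then
\[
\|r^*-\Pi\bar r\|\le(\|r^*\|-R)_++2R\,\mathbf 1\{r^*\ne\bar r\}.
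\]
By \eqref{eq:inside}, $R^2\ge(1+h)(d+2\sqrt{d\ell}+2\ell)$. Since $r^*\sim\cN(0,(1+h)I)$, integrating \eqref{eq:chi} yields
\[
\E(\|r^*\|-R)_+^2\le\E(\|r^*\|^2-R^2)_+\le(1+h)\int_\ell^\infty\big(\sqrt{d/x}+2\big)e^{-x}\,\mathrm dx\le2(d+\ell)e^{-\ell}.
\]
It follows that
\begin{equation}\label{eq:v}
\E_{z\sim p'}v(z)^2\le4(d+\ell)e^{-\ell}+16R^2e^{-\ell}\le84(d+\ell)e^{-\ell}.
\end{equation}
Insert \eqref{eq:fixed}, \eqref{eq:u} and \eqref{eq:v} into \eqref{eq:split}. Since $3e^{1/4}<4$ and $3\cdot20+84<150$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Let $\nu$ be the law of $\hat g_1(X_1,\varepsilon)$ with $X_1\sim p_1^*$. Assumption~\ref{as:accuracy} gives $\E W_2(p_0^*,\nu)^2\le\delta_1^2$. Both $\nu$ and $\hat p_0$ are supported on a set of diameter $D$, so
\[
W_k(\nu,\hat p_0)^k\le D^k\,\TV(\nu,\hat p_0)\le D^k\,\TV(p_1^*,\hat p_1).
\]
By the inequalities of Pinsker and Jensen, $\E\,\TV(p_1^*,\hat p_1)\le(B/2)^{1/2}$. The triangle inequality completes the proof.
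\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\nu_t$ be the law of $\hat g_{t+1}(X_{t+1},\varepsilon)$ with $X_{t+1}\sim p_{t+1}^*$, and let $N_t=\cN(0,h_t\sigma_t^2I)$. Markov kernels contract total variation, so
\[
\TV(\hat p_t,p_t^*)\le\TV(\hat p_{t+1},p_{t+1}^*)+\TV(\nu_t*N_t,p_t^**N_t)+\TV(p_t^**N_t,p_t^*).
\]
If $\delta_{t+1}=0$, the last two terms vanish. Otherwise, \eqref{eq:smooth} and Pinsker's inequality bound the expectation of the second term by $\delta_{t+1}/(2\sigma_t\sqrt{h_t})$. The third term is at most the total variation distance between $\cN(0,(1+h_t)I)$ and $\cN(0,I)$. The KL divergence between these laws is at most $d_th_t^2/4$, so that term is at most $h_t\sqrt{d_t}/2$. For the stated $h_t$, both bounds equal $\frac12(\sqrt{d_t}\,\delta_{t+1}^2/\sigma_t^2)^{1/3}$. Summing over $t$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
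We construct a random instance and then select a realization. Write $a=a_{T-1}$ and $\sigma=\sigma_{T-1}$, both of which lie in $(0,1)$. Set
\[
D=\frac{7(dm)^{1/4}}a,\qquad s^2=\frac{32D^2m}d,\qquad\text{so that}\qquad ms^2=\frac{1568\,m^{5/2}}{a^2\sqrt d}.
\]
Since $m\le d^{1/6}$, we may choose $d_*$ so large that $ms^2\le1$ and
\begin{equation}\label{eq:gap}
\max\{\sigma^2,\ \sigma_{T-2}^2/\sigma^2\}\,(d+4\sqrt{dm})\le d-2\sqrt{dm}.
\end{equation}
We enlarge $d_*$ below when needed. Note that $n\ge d^2$ and $m\ge24\log d$.

\smallskip
\noindent\emph{Step 1: the instance.} Let $N=n^3$. For $i=1,\dots,N$, draw independently a point $c_i\sim\cN(0,I_d)$, a uniformly random $d\times m$ matrix $V_i$ with orthonormal columns, and a uniform offset $b_i\in[0,s)^m$. The data distribution is
\[
p_0^*=(1-\rho)\,\cN(0,I)+\rho\,\mathrm{Unif}\{c_1,\dots,c_N\}.
\]
Define the rounding map $\Gamma_i(x)=x+V_iu$, where $u$ is the unique vector in $[-s/2,s/2)^m$ with $V_i^\top x+u\in b_i+s\mathbb Z^m$. Call $x$ \emph{$i$-marked} if
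\[
\mathrm{dist}_\infty(V_i^\top x,\ b_i+s\mathbb Z^m)\le s/4 .
\]
For $1\le t\le T-1$, call $x$ \emph{$(t,i)$-admissible} if
\begin{equation}\label{eq:admissible}
\|c_i-a_tx\|^2\le\sigma_t^2(d+4\sqrt{dm})
\end{equation}
and, in the case $t=T-1$, $x$ is not $i$-marked. Let $\cA_t$ be the set of points that are $(t,i)$-admissible for some $i$.

For $t\le T-1$, let $\hat g_t(x,\cdot)$ be an exact generator for $P_t^*(\cdot|x)$ when $x\in\cA_t$. When $x\notin\cA_t$, it gives the \emph{default answer} $\alpha_tx+\beta_t\varepsilon$. This is the exact generator for standard Gaussian data.

To define $\hat g_T$, let $\nu$ be the law of the following draw. With probability $1-\rho$, return a standard Gaussian vector and assign it the label $0$. Otherwise choose a uniform label $i\in\{1,\dots,N\}$ and return $\Gamma_i(ac_i+\sigma\xi)$. Partition the noise space into $M\ge n$ cells of equal Gaussian probability, and store an independent draw from $\nu$ in each cell. The value $\hat g_T(x,\varepsilon)$ is the entry stored in the cell containing $\varepsilon$. The table is part of the instance, and the labels are not returned.

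\smallskip
\noindent\emph{Step 2: the generators are accurate.} Let $\delta_t^2$ denote the left side of Assumption~\ref{as:accuracy} for the random instance. Since $a_T=0$, we have $P_T^*(\cdot|x)=p_{T-1}^*$. Rounding moves a point by at most $s\sqrt m/2$, so $W_2(\nu,p_{T-1}^*)^2\le\rho ms^2/4$. The expected squared $W_2$ distance between $\nu$ and the empirical law of the table tends to zero as $M\to\infty$. This remains true after averaging over $\nu$, by dominated convergence, because the second moment of $\nu$ is integrable. Choose $M$ so that $\E\delta_T^2\le\rho ms^2$.

Now let $t\le T-1$, and condition on the data being drawn from component $i\ge1$. After averaging over the instance, $(X_0,\dots,X_T)$ is the stationary Gaussian chain, with $X_0=c_i$, and it is independent of $(V_i,b_i)$. Thus $c_i-a_tX_t\sim\cN(0,\sigma_t^2I)$, and \eqref{eq:admissible} fails with probability at most $e^{-m}$ by \eqref{eq:chi}. Because $b_i$ is uniform, $X_t$ is $i$-marked with probability $2^{-m}$. Hence
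\begin{equation}\label{eq:refuse}
\PP(X_t\notin\cA_t\mid\text{component }i)\le2^{1-m}.
\end{equation}

Define $\hat X=\alpha_tX_t+\beta_t\varepsilon$ if the data come from a component $i\ge1$ and $X_t\notin\cA_t$. Otherwise put $\hat X=X_{t-1}$. Given the instance and $X_t$, the law of $\hat X$ is $\hat P_t(\cdot|X_t)$, because the default answer is exact on the Gaussian component. In the stationary chain, $X_{t-1}-\alpha_tX_t-\beta_t\varepsilon\sim\cN(0,2\beta_t^2I)$. The Cauchy--Schwarz inequality and \eqref{eq:refuse} therefore give
\[
\E\delta_t^2\le\E\|X_{t-1}-\hat X\|^2\le4\rho d\,2^{(1-m)/2}\le\rho ms^2 .
\]

\smallskip
\noindent\emph{Step 3: reduction to default answers.} Regard the output of the sampler as one more query at time $1$. Call a query $(t,z,\varepsilon)$ \emph{successful} if $t\le T-1$ and $z\in\cA_t$. Consider a modified run that allows at most $n$ evaluations and gives the default answer to every query with $t\le T-1$. The true and modified runs agree until the first successful query or until this limit is exceeded. By Markov's inequality,
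\begin{equation}\label{eq:reduction}
\E\,\hat p_1(\cA_1)\le Q/n+\PP(\text{the modified run has a successful query}).
\end{equation}

The table entries are conditionally i.i.d., so we may assume that the modified run reads each new entry from a list of $n$ independent draws from $\nu$, generated in advance. Its queries are functions of this list and its own randomness. The probability that a nonzero label occurs twice in the list is at most $n^2/N=1/n$.

Condition on the labels, and suppose that no nonzero label is repeated. Fix $i\le N$ and $j\le n+1$. Let $(t,z)$ be the time and input of the $j$th query, if it exists. We will show that
\begin{equation}\label{eq:onequery}
\PP\big(t\le T-1\text{ and }z\text{ is }(t,i)\text{-admissible}\big)\le6\sqrt m\,e^{-m/2}.
\end{equation}

\smallskip
\noindent\emph{Step 4: proof of \eqref{eq:onequery}.} We use the inequality of \citet{anderson}: among balls of a given radius, the centered ball has the largest standard Gaussian measure. If label $i$ does not occur, then $c_i$ is independent of $(t,z)$. By \eqref{eq:gap} and \eqref{eq:chi}, condition \eqref{eq:admissible} then has probability at most $e^{-m}$.

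Suppose that label $i$ occurs once, with entry $O=\Gamma_i(U)$ and $U=ac_i+\sigma\xi$. We can write
\[
c_i=aU+\sigma H,\qquad O=U+V_iu,
\]
where $U$ and $H$ are standard Gaussian, $u$ is uniform on $[-s/2,s/2)^m$, and $U,H,V_i,u$ are independent. The independence of $u$ comes from the uniform offset $b_i$. The other entries and the randomness of the sampler are independent of these four variables. In particular, $H$ is independent of $(t,z,U)$.

If $t\le T-2$, then \eqref{eq:admissible} requires $H$ to lie in a ball determined by $(t,z,U)$, whose squared radius is at most $d-2\sqrt{dm}$ by \eqref{eq:gap}. This has probability at most $e^{-m}$.

If $t=T-1$, put $w=(a/\sigma)(U-z)$. Condition \eqref{eq:admissible} reads $\|H+w\|^2\le d+4\sqrt{dm}$. Outside an event of probability $2e^{-m}$, we have
\[
\|H\|^2\ge d-2\sqrt{dm}\qquad\text{and}\qquad\langle H,w\rangle\ge-\sqrt{2m}\,\|w\|.
\]
Admissibility then implies $\|w\|^2-2\sqrt{2m}\,\|w\|\le6\sqrt{dm}$, and hence $\|w\|\le6(dm)^{1/4}$. Since $\|u\|\le1$, it follows that $\|z-O\|\le D$. Admissibility also requires that $z$ is not $i$-marked, whereas $V_i^\top O\in b_i+s\mathbb Z^m$. So the event
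\[
F=\big\{\|z-O\|\le D,\ \ \|V_i^\top(z-O)\|_\infty>s/4\big\}
\]
must occur.

Let $\PP_0$ be the law under which $O$ is instead standard Gaussian and independent of $(V_i,u)$, with the other entries and the sampler unchanged. Under $\PP_0$, the vector $z-O$ is independent of $V_i$. A coordinate of a uniform unit vector in $\R^d$ exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$. Therefore
\[
\PP_0(F)\le2m\exp\Big(-\frac{ds^2}{32D^2}\Big)=2me^{-m}.
\]
The true law of $(O,V_i,u)$ has density $\exp(\langle O,V_iu\rangle-\|u\|^2/2)$ with respect to its law under $\PP_0$. The second moment of this density is $\E e^{\|u\|^2}\le e$. By the Cauchy--Schwarz inequality, $\PP(F)\le(2em)^{1/2}e^{-m/2}$. Adding the exceptional probabilities, which total at most $3e^{-m}$, proves \eqref{eq:onequery}.

\smallskip
\noindent\emph{Step 5: selecting an instance.} Since $e^{-m/2}\le n^{-6}$, the sum of \eqref{eq:onequery} over all $i$ and $j$ is at most $12\sqrt m/n^2\le1/n$. By \eqref{eq:reduction},
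\[
\E\,\hat p_1(\cA_1)\le(Q+2)/n\le3\rho/d^2 .
\]
Let $\eta$ be the probability, given the instance, that $X_1\notin\cA_1$ when $X_0$ is uniform on $\{c_1,\dots,c_N\}$. By \eqref{eq:refuse}, $\E\eta\le2^{1-m}$. Apply Markov's inequality three times, with failure probabilities at most $1/4$ each. This gives an instance with
\[
\sum_{t=1}^T\delta_t^2\le4T\rho ms^2,\qquad\eta\le2^{3-m}\le\frac1{2d},\qquad\hat p_1(\cA_1)\le\frac{12\rho}{d^2}\le\frac\rho{2d}.
\]
The first inequality is the required accuracy bound.

Put $q=p_1^*(\cA_1)\ge\rho(1-1/(2d))$ and $\hat q=\hat p_1(\cA_1)$. Then $\TV(p_1^*,\hat p_1)\ge q-\hat q\ge\rho(1-1/d)$, and
\[
\KL(p_1^*\,\|\,\hat p_1)\ge\mathrm{kl}(q\,\|\,\hat q)\ge q\log(q/\hat q)-q\ge\frac\rho2(\log d-1)\ge\rho .
\]
This proves the theorem.

For the remark after Corollary~\ref{cor:minimax}, take $\rho=1$ and apply the construction to the sampler whose output is $\tilde X_0/a_1$. If this point is outside $\cA_1$, then $\|c_i-\tilde X_0\|>\sigma_1\sqrt d$ for every $i$.
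\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, use the corrected refresh at every step, with $\ell=(2b+2)\log d$, and return $\tilde X_1$. This is a $4T$-call sampler. The remainder in Theorem~\ref{thm:main}(b) is $O(d^{-2b})=O(\delta^2)$, and the other terms are $O(\sqrt{d\log d}\,\delta^2)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\rho=c\sqrt d\,\delta^2/(\log d)^{5/2}$ and $c\in(0,1]$. For large $d$ we have $d^{-2b}\le\rho\le1$, so $m\le C'\log d$ with $C'$ depending only on $b$. If $c$ is small enough, the resulting instance satisfies $\sum_t\delta_t^2\le\delta^2$, and its KL error is at least $\rho$.
\end{proof}

\end{document}
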